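# MMD Aggregation Is Minimax Optimal up to Logarithms for Every Class of Alternatives

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the aggregation of Maximum Mean Discrepancy (MMD) tests can go. The aggregated test MMDAgg is known to be nearly minimax optimal when the difference of two bounded densities lies in a Sobolev ball. We prove that no structure on the alternatives is needed. Consider an arbitrary class of differences of bounded densities on a probability space. If some test detects the class with $n$ observations, then MMDAgg with a suitable fixed list of kernels detects it with $n(\ln n)^{O(1)}$ observations, and every alternative is detected by a single kernel of the list. The loss does not depend on the class or on the dimension. Hence, the minimax sample complexity equals a weighted covering number by kernels, up to logarithmic factors. We show that a factor $\ln n/\ln\ln n$ between the two quantities is unavoidable. The same characterisation holds for Gaussian signal detection over arbitrary bounded sets.

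## 1 Introduction

We address the two-sample problem, in which one must decide whether two independent samples have a common distribution. Kernel tests do so by estimating the Maximum Mean Discrepancy (MMD; Gretton et al., 2012), and their power depends on the kernel. Schrab et al. (2023) remove the need to choose one. Their test, MMDAgg, runs an MMD test for each kernel in a weighted collection and rejects when one of them does at a corrected level. They prove that it attains the minimax rate over Sobolev balls, up to an iterated logarithm.

Their analysis rests on a principle that does not mention smoothness. MMDAgg detects an alternative as soon as one kernel detects it at a level proportional to that kernel's weight. A collection of kernels therefore defines a weighted covering of the alternatives, and every such covering gives an upper bound on the minimax rate.

It is not clear that the best covering gives the right rate. An MMD statistic is quadratic in the data, whereas an optimal test may use polynomials of any degree. A class of alternatives could conceivably be easy to detect through interactions of high order, and yet admit no economical covering by quadratic statistics.

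**Our contributions.** We prove that this can only happen to a logarithmic extent.

- We associate with every class $\mathcal D$ of alternatives a *kernel covering complexity* $N(\mathcal D)$, defined through population quantities only. MMDAgg controls its level non-asymptotically and detects $\mathcal D$ with $O(N\sqrt{\ln N})$ observations (Theorem 2).
- Our main result is the converse. If any test detects $\mathcal D$ with $n$ observations, then $N(\mathcal D)\le n(\ln n)^{O(1)}$ (Theorem 5). We assume no smoothness, convexity, symmetry or compactness.
- It follows that MMDAgg attains the minimax separation rate over every star-shaped class, up to logarithmic factors in the sample size (Corollary 6). A similar statement holds in the Gaussian sequence model (Corollary 7).
- The worst-case ratio between $N(\mathcal D)$ and the minimax sample size really is a power of the logarithm, since it can reach $\ln n/\ln\ln n$ (Proposition 8).

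These results are statistical. The list of kernels depends on the class, is obtained by an existence argument, and may be exponentially long.

**Related Works.** Unions of quadratic tests are a classical tool for adaptation (Spokoiny, 1996; Baraud, 2002). Kernel versions are due to Fromont et al. (2013), Albert et al. (2022) and Schrab et al. (2023). In these works, optimality is established for particular classes, by constructing a lower bound for each. A general geometric description of testing rates is posed as a goal by Li and Neykov (2023) and by Jia and Polyanskiy (2025). We return to these comparisons in Section 4.

**Outline.** Section 2 fixes the framework, and Section 3 states the results. Section 4 discusses earlier work, Section 5 gives examples, and Section 6 concludes. All proofs are in the Appendix.

## 2 Background

**Two-sample problem.** Let $(\mathcal X,\mu)$ be a probability space with $L^2(\mu)$ separable, for instance $[0,1]^d$ with the Lebesgue measure. We observe independent i.i.d. samples $(X_i)_{i\le n}$ and $(Y_i)_{i\le n}$, with densities $p$ and $q$ with respect to $\mu$. We test $\mathcal H_0\colon p=q$.

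### 2.1 Hypothesis testing

We fix $M\ge2$ and $\alpha,\beta\in(0,1)$ with $\alpha+\beta<1$. A test has level $\alpha$ if it rejects with probability at most $\alpha$ whenever $p=q$.

A *class of differences* is any set $\mathcal D$ of functions $\psi$ with $\int\psi\,d\mu=0$ and $\|\psi\|_\infty\le1$. It defines the alternatives
$$\mathcal F^M(\mathcal D):=\{(p,q):\max(\|p\|_\infty,\|q\|_\infty)\le M,\ p-q\in\mathcal D\}.$$
The *minimax sample complexity* $n^*(\mathcal D)$ is the least $n$ for which some test of level $\alpha$ has power at least $1-\beta$ on all of $\mathcal F^M(\mathcal D)$.

For a set of functions $\mathcal C$, the *uniform separation rate* $\rho_n(\Delta,\mathcal C)$ of a test $\Delta$ is the infimum of those $\rho$ for which $\Delta$ has power at least $1-\beta$ whenever $p,q\le M$, $p-q\in\mathcal C$ and $\|p-q\|_2>\rho$. Its infimum over tests of level $\alpha$ is the *minimax rate* $\underline\rho_n(\mathcal C)$ (Baraud, 2002). We call $\mathcal C$ *star-shaped* if $c\,\mathcal C\subseteq\mathcal C$ for all $c\in[0,1]$.

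### 2.2 Maximum Mean Discrepancy

A kernel is a function $k(x,y)=\langle\Phi(x),\Phi(y)\rangle$ with $\Phi\colon\mathcal X\to\ell^2$ bounded and measurable. Its integral operator $K$ on $L^2(\mu)$ is positive semidefinite. The Hilbert–Schmidt norm of $K$ is $\|k\|_2:=\|k\|_{L^2(\mu\otimes\mu)}$. For $\psi=p-q$, the squared MMD is
$$\mathrm{MMD}_k^2(\psi):=\langle\psi,K\psi\rangle .$$

Let $v_i:=\Phi(X_i)-\Phi(Y_i)$. For $\epsilon\in\{-1,1\}^n$, the wild bootstrap statistic is
$$\widehat M_k^{\,\epsilon}:=\frac1{n(n-1)}\sum_{i\ne i'}\epsilon_i\epsilon_{i'}\langle v_i,v_{i'}\rangle .$$
For $\epsilon=(1,\dots,1)$, this is the usual unbiased estimator of $\mathrm{MMD}^2_k$. Changing the sign of $\epsilon_i$ has the same effect as swapping $X_i$ and $Y_i$.

## 3 Construction of covers and bounds

### 3.1 Assumptions and notation

We write $\|\cdot\|_{\mathrm{op}}$ for the operator norm and $\|\cdot\|_F$ for the Hilbert–Schmidt (Frobenius) norm. The letters $c$ and $C$ denote positive constants. They are absolute unless their parameters are shown.

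**Definition.** Let $N\ge2$. An *$N$-cover* of $\mathcal D$ is a finite list of kernels $k_1,\dots,k_r$ with $\|K_j\|_{\mathrm{op}}\le1$ and $\sup_xk_j(x,x)\le N$, such that for every $\psi\in\mathcal D$ there is an index $j$ with
$$N\,\mathrm{MMD}^2_{k_j}(\psi)\ \ge\ \|k_j\|_2^2+\ln(ej).\tag{1}$$
The *kernel covering complexity* $N(\mathcal D)$ is the infimum of those $N$ for which an $N$-cover exists.

The first term on the right of (1) accounts for the variance of the statistic. The second is the price of the weight given to the $j$-th kernel. The index $j$ depends on the alternative but not on the sample.

### 3.2 Non-asymptotic MMDAgg test over a cover

We use the weights $w_j:=6/(\pi^2j^2)$ of Schrab et al. (2023). We perform the level correction with one batch of bootstrap draws, in the minimum $p$-value form of Westfall and Young (1993).

Let $\epsilon^0:=(1,\dots,1)$, and let $\epsilon^1,\dots,\epsilon^B$ be independent and uniform on $\{-1,1\}^n$. For $0\le b\le B$, define
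$$p_j^b:=\frac{\#\{b':\widehat M_{k_j}^{\,\epsilon^{b'}}\ge\widehat M_{k_j}^{\,\epsilon^b}\}}{B+1},\qquad u^b:=\min_{j\le r}\frac{p_j^b}{w_j}.$$
MMDAgg rejects $\mathcal H_0$ if $\#\{b:u^b\le u^0\}\le\alpha(B+1)$.

**Proposition 1 (proof in Appendix A.1).** *MMDAgg has level $\alpha$. It rejects whenever $p_j^0\le\alpha w_j$ for some $j$.*

**Theorem 2 (proof in Appendix A.2).** *Run MMDAgg with an $N$-cover of $\mathcal D$, with $B\ge2/(\alpha w_r)$ and*
$$n\ge C_1(\alpha,\beta)\,N\big(M+\sqrt{\ln N}\big).$$
*Then its power is at least $1-\beta$ whenever $p,q\le M$ and $p-q\in a\mathcal D$ for some $a\ge1$.*

### 3.3 From the second moment to a cover

Ingster's method shows that a class is undetectable if it carries a prior $\pi$ for which $\mathbb E\,e^{n\langle\theta,\theta'\rangle}$ is close to one. Here and below, $\theta$ and $\theta'$ are independent draws from $\pi$. We show that a large value of this moment always has a quadratic explanation.

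For a probability measure $\nu$ on a Hilbert space, let $\Sigma_\nu:=\mathbb E_\nu[\theta\otimes\theta]$. For a positive semidefinite operator $A$ with eigenvalues $\lambda_i$, let
$$\Psi(A):=\sum_i\min(\lambda_i,\lambda_i^2).$$

**Theorem 3 (proof in Appendix A.3).** *Let $n\ge3$, and let $\pi$ be a finitely supported probability measure on the unit ball of a Hilbert space, with $\mathbb E\,e^{n\langle\theta,\theta'\rangle}\ge e$. Then there is a probability measure $\nu\ll\pi$ such that*
$$\Psi(N\Sigma_\nu)\ge\mathrm{KL}(\nu\|\pi)+1,\qquad N:=n(\ln n)^C.$$

The left side measures the evidence that one quadratic statistic collects from $N$ observations when the alternative is drawn from $\nu$. The right side is the cost of singling out $\nu$ within $\pi$. Duality turns this statement about priors into a covering.

**Theorem 4 (proof in Appendix A.4).** *There is an absolute constant $C_0$ with the following property. Let $\Theta$ be a nonempty subset of the unit ball of a separable Hilbert space, and let $n\ge3$. Suppose that $\mathbb E\,e^{n\langle\theta,\theta'\rangle}\ge e$ for every finitely supported prior on $\Theta$. Put $N:=n(\ln n)^{C_0}$. Then there are finitely many Hilbert–Schmidt operators $0\preceq K_j\preceq I$ such that every $\theta\in\Theta$ has an index $j$ with*
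$$N\langle\theta,K_j\theta\rangle\ge\|K_j\|_F^2+\ln(ej).\tag{2}$$
*Moreover, $\langle g,K_jg\rangle\le N\sup_{\theta\in\Theta}\langle g,\theta\rangle^2$ for all $g$ and $j$.*

### 3.4 Uniform separation rate of MMDAgg over an arbitrary class

We can now state our main result.

**Theorem 5 (proof in Appendix A.5).** *For every nonempty class of differences, the quantities $n^*=n^*(\mathcal D)$ and $N=N(\mathcal D)$ satisfy*
$$n^*\le C_2(M,\alpha,\beta)\,N\sqrt{\ln N}\qquad\text{and}\qquad N\le C_3(\alpha,\beta)\,n^*\ln^{C_0}(3n^*).$$

The proof of the second inequality uses only alternatives with $q=1$. Knowing $q$ exactly, or having an unlimited second sample, can therefore save at most logarithmic factors.

**Corollary 6 (proof in Appendix A.5).** *Let $\mathcal C$ be star-shaped, let $n\ge1$ and let $\rho>\underline\rho_n(\mathcal C)$. There is a finite list of kernels such that, for $B\geq 2/(\alpha w_r)$,*
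$$\rho_{n'}(\mathrm{MMDAgg},\mathcal C)\le M\rho\qquad\text{for all }n'\ge C_4(M,\alpha,\beta)\,n\ln^{C_0+1}(3n).$$
*The same holds when separation is measured in any other norm.*

In the Gaussian sequence model, one observes $\sqrt n\,\theta+G$, where $G$ has independent standard normal coordinates. One tests $\theta=0$ against $\theta\in\Theta$. Let $n^*(\Theta)$ be the least integer $n$ at which level $\alpha$ and power $1-\beta$ are attainable. Let $N(\Theta)$ be the infimum of those $N\ge2$ for which some finite list of operators $0\preceq K_j\preceq I$ covers $\Theta$ in the sense of (2).

**Corollary 7 (proof in Appendix A.5).** *For every nonempty subset $\Theta$ of the unit ball of $\ell^2$,*
$$n^*(\Theta)\le C(\alpha,\beta)\,N(\Theta)\qquad\text{and}\qquad N(\Theta)\le C(\alpha,\beta)\,n^*(\Theta)\ln^{C_0}(3n^*(\Theta)).$$

This includes testing against $\{\theta\in\mathcal C:\|\theta\|\ge\rho\}$ for any star-shaped $\mathcal C$, and so for any convex set containing the origin. Indeed, it suffices to cover the points of norm exactly $\rho$, and these can be rescaled to the unit sphere.

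### 3.5 A logarithmic loss is necessary

**Proposition 8 (proof in Appendix A.6).** *For every sufficiently large integer $d$, there is a class of differences $\mathcal D_d$ on $[0,1]$ with*
$$n^*(\mathcal D_d)\le CMd\ln\ln d\qquad\text{and}\qquad N(\mathcal D_d)\ge c\,d\ln d.$$

In particular, Theorem 5 is false with any exponent $C_0<1$.

## 4 Related work

Schrab et al. (2023) prove the optimality of MMDAgg over Sobolev balls, following Fromont et al. (2013) and Albert et al. (2022). Hagrass et al. (2024) and Hagrass and Sriperumbudur (2026) aggregate spectrally regularised statistics, and obtain optimal rates under source conditions and Sobolev conditions. For those classes, these results are sharper than ours, since they lose only an iterated logarithm and use explicit kernels. Theorem 2 follows their line of argument. Our contribution is the converse, which holds for all classes at once.

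For estimation, minimax rates are governed by metric entropy (Birgé, 1983; Yang and Barron, 1999). For testing, geometric descriptions are available for $\ell_p$ bodies (Baraud, 2002), for various cones (Wei et al., 2019), and for quadratically convex orthosymmetric sets (Li and Neykov, 2023). Li and Neykov ask for the rate over general convex sets containing the origin. Jia and Polyanskiy (2025) seek a characterisation of entropy type, and prove a one-sided bound for convex orthosymmetric sets. Corollary 7 gives a two-sided covering characterisation, up to logarithms, without convexity or symmetry.

The recent preprint arXiv:2612.47594 determines the Gaussian critical radius of a set of directions up to constants, through moments of $\langle\theta,\theta'\rangle$. That is a description by priors. Theorem 3 addresses a different question, namely whether moments of all orders can be traded for quadratic statistics. By Proposition 8, this cannot be done at a constant cost.

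Our proof borrows several ideas. Gaussian tilts and their covariance matrices are the objects of stochastic localisation (Eldan, 2013). Decompositions of a measure into concentrated pieces at a small entropy cost appear in the works of Austin (2018) and Eldan (2020). The use of Cauchy–Schwarz before a matrix Khintchine inequality is familiar from lower bounds for locally decodable codes (Alrabiah et al., 2023). Proposition 8 is built on the transition between sparse and dense detection (Baraud, 2002; Collier et al., 2017).

## 5 Examples

**Sobolev balls.** Let $k_\lambda$ be the normalised Gaussian kernel with bandwidth $\lambda$, on $[0,1]^d$. Suppose that $\psi$ lies in a Sobolev ball of smoothness $s$ on $\mathbb R^d$ and that $\|\psi\|_2\ge\rho$. Then $\mathrm{MMD}_{k_\lambda}^2(\psi)\gtrsim\rho^2$ when $\lambda$ is a small multiple of $\rho^{1/s}$. The single kernel $\lambda^{d/2}k_\lambda$ is thus an $N$-cover with $N\asymp\rho^{-(4s+d)/(2s)}$, which is the known rate.

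**Many kernels can be needed.** Let $\mathcal D$ consist of $r$ orthonormal functions with values $\pm1$. The kernels $\psi(x)\psi(y)$ give $N\le2+\ln r$. A single kernel has $\min_\psi\mathrm{MMD}_k^2(\psi)\le\|k\|_2/\sqrt r$, so it requires $N\ge2\sqrt r$.

**Kernels of high rank can be needed.** Let $e_1,\dots,e_d$ be the normalised Haar functions of $d$ equal cells, and let $\mathcal D=\{d^{-1/2}\sum_i\pm e_i\}$. The kernel $d^{-1/2}\sum_ie_i(x)e_i(y)$ gives $N\le2\sqrt d$. By Hoeffding's inequality, a rank-one kernel in position $j$ covers at most a fraction $2(ej)^{-d/(2N)}$ of $\mathcal D$. A list of rank-one kernels therefore requires $N\ge d/4$.

Neither a single quadratic test nor a scan over linear tests is sufficient in general. Theorem 5 says that their combination is.

## 6 Conclusion and future work

We have shown that, for bounded densities, weighted coverings by kernels determine the minimax sample complexity of every class of differences up to logarithms. We have also shown that some logarithmic loss is necessary.

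Three questions remain. First, our exponent $C_0$ is large, and we do not know whether it can be taken equal to one. Second, we require densities that are bounded with respect to a known probability measure, and we make no claim beyond that setting. Third, it would be useful to identify the classes whose covers can be searched efficiently.

## Overview of Appendices

Appendix A contains the proofs, in the order of the statements. The main argument is in Appendix A.3.

## Appendix A. Proofs

We begin with four standard facts. A random vector $\xi$ is called *$\varepsilon$-subgaussian* if $\mathbb Ee^{\langle v,\xi\rangle}\le e^{\varepsilon\|v\|^2/2}$ for all $v$.

**(F1)** The Gibbs variational formula states that $\ln\mathbb E_\pi e^f=\sup_\nu\{\mathbb E_\nu f-\mathrm{KL}(\nu\|\pi)\}$.

**(F2)** Let $\xi$ be $\varepsilon$-subgaussian, and let $A_i$ be matrices with at most $D\ge2$ rows and columns. Put $\sigma^2:=\max(\|\sum A_iA_i^\top\|_{\mathrm{op}},\|\sum A_i^\top A_i\|_{\mathrm{op}})$. With probability at least $1-2e^{-u^2}$,
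$$\Big\|\sum_i\xi_iA_i\Big\|_{\mathrm{op}}\le C\sqrt\varepsilon\,\sigma\big(\sqrt{\ln D}+u\big).$$
This combines the Gaussian matrix Khintchine inequality (Tropp, 2015, Theorem 4.1.1) with the tail form of Talagrand's subgaussian comparison theorem (Vershynin, 2018, Section 8.6). The coordinates of $\xi$ need not be independent.

**(F3)** Let $A$ be a matrix with zero diagonal, and let $\epsilon$ be a vector of uniform signs. With probability at least $1-2e^{-x}$, we have $\epsilon^\top A\epsilon\le C(\sqrt x\|A\|_F+x\|A\|_{\mathrm{op}})$. This is the Hanson–Wright inequality (Vershynin, 2018, Theorem 6.2.1).

**(F4)** For $n\ge2$ i.i.d. vectors in a Hilbert space with $\|v_i\|^2\le b$,
$$\mathbb E\Big\|\sum_iv_i\otimes v_i\Big\|_{\mathrm{op}}\le C\big(n\|\mathbb Ev_1\otimes v_1\|_{\mathrm{op}}+b\ln n\big).$$
This is Rudelson's (1999) inequality. It follows from symmetrisation and from (F2), applied in the span of the $v_i$.

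### A.1 Proof of Proposition 1

Under $\mathcal H_0$, the law of the data is invariant under the group of swaps of $X_i$ and $Y_i$. Hence the vectors $(\widehat M_{k_j}^{\,\epsilon^b})_{j\le r}$, for $0\le b\le B$, are exchangeable, and so are the $u^b$. The rank test based on them has level $\alpha$.

For each $j$, at most $\alpha w_j(B+1)$ indices $b$ satisfy $p_j^b\le\alpha w_j$. So at most $\alpha(B+1)$ indices satisfy $u^b\le\alpha$, and the test rejects if $u^0\le\alpha$. ∎

### A.2 Proof of Theorem 2

Choose $k=k_j$ such that $\tau:=\mathrm{MMD}_k^2(p-q)\ge S/N$, where $S:=\|k\|_2^2+\ln(ej)\ge1$. We have $\|v_i\|^2\le4N$ and
$$\Gamma:=\mathbb Ev_1\otimes v_1\preceq4M\int\Phi\otimes\Phi\,d\mu .$$
Hence $\|\Gamma\|_{\mathrm{op}}\le4M$ and $\|\Gamma\|_F\le4M\|k\|_2$.

The observed statistic has mean $\tau$. By the variance formula for $U$-statistics, its variance is at most
$$\frac{4\tau\|\Gamma\|_{\mathrm{op}}}n+\frac{2\|\Gamma\|_F^2}{n(n-1)}\le\tau^2\Big(\frac{16MN}n+\frac{64M^2N^2}{n^2}\Big).$$
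For large $C_1$, the statistic therefore exceeds $\tau/2$ with probability at least $1-\beta/4$.

Let $A$ be the Gram matrix of the $v_i$ with its diagonal removed. Then $\mathbb E\|A\|_F^2\le n^2\|\Gamma\|_F^2$, and (F4) gives $\mathbb E\|A\|_{\mathrm{op}}\le C(nM+N\ln n)$. Apply (F3) with $x=\ln(16/(\alpha\beta w_j))$, and use Markov's inequality for the two norms. With probability at least $1-\beta/2$ over the data, a bootstrapped statistic exceeds
$$C(\alpha,\beta)\,S\Big(\frac Mn+\frac{N\ln n}{n^2}\Big)$$
with conditional probability at most $\alpha\beta w_j/8$. For large $C_1$, this threshold is at most $\tau/2$.

Suppose that both events hold. By Markov's inequality, with conditional probability at least $1-\beta/4$, at most $B\alpha w_j/2$ bootstrapped statistics reach the observed one. Since $B\ge2/(\alpha w_j)$, this gives $p_j^0\le\alpha w_j$. Proposition 1 concludes the proof. ∎

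### A.3 Proof of Theorem 3

The plan is to study the log-likelihood ratio $\phi$ of a Gaussian mixture under the measure tilted by $e^{J\phi}$, for a polylogarithmic integer $J$. Under this tilt, a typical posterior is a cheap mixture of strongly concentrated measures. We deduce that the smoothed third derivative of $\phi$ is small, so that $\phi$ is nearly quadratic given $J$ draws from the posterior. Those draws define $\nu$.

By Jensen's inequality, the hypothesis is preserved when $n$ increases. We may thus assume that $n$ exceeds any given absolute constant. Put $\ell:=\ln n$. The integer $J$ will be a fixed power of $\ell$, and until it is chosen we use only that $4\le J\le n$. We write
$$a\lessapprox b\qquad\text{if}\qquad a\le C\ell^Cb,\quad\text{with $C$ absolute and independent of }J.$$

**Step 1: reducing the dimension.**

Let $D:=\lceil n^4\rceil$. Let $\Pi$ be a random matrix from the span of the support of $\pi$ to $\mathbb R^D$, with independent $\mathcal N(0,1/D)$ entries. Put
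$$\tilde\theta:=\frac{\Pi\theta}{\max(1,\|\Pi\theta\|)},\qquad\delta:=\langle\tilde\theta,\tilde\theta'\rangle-\langle\theta,\theta'\rangle .$$
We have $|\delta|\le2$, and Bernstein's inequality gives $\mathbb P(|\delta|>u)\le6e^{-cDu^2}$ for each pair $\theta,\theta'$. After decreasing $c$, we can therefore fix $\Pi$ so that $\mathbb E_{\pi\otimes\pi}e^{cD\delta^2}\le2$.

Then $\mathbb Ee^{2n|\delta|}\le e$, and Cauchy–Schwarz yields $\mathbb Ee^{2n\langle\tilde\theta,\tilde\theta'\rangle}\ge e$. By (F1), every $\nu$ satisfies
$$\mathbb E_{\nu\otimes\nu}\delta^2\le C(\mathrm{KL}(\nu\|\pi)+1)/D.$$

The nonzero eigenvalues of $\Sigma_\nu$ are those of the operator with kernel $\langle\theta,\theta'\rangle$ on $L^2(\nu)$. The function $\min(\sqrt x,x)$ is 1-Lipschitz. Hence, by the Hoffman–Wielandt inequality, replacing $\theta$ by $\tilde\theta$ changes $\Psi(N\Sigma_\nu)^{1/2}$ by at most $N(\mathbb E_{\nu\otimes\nu}\delta^2)^{1/2}$. For large $n$, this is at most $(\mathrm{KL}(\nu\|\pi)+1)^{1/2}$.

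We keep the labels of the atoms and drop the tildes. It now suffices to work in $\mathbb R^D$, to assume that $\mathbb Ee^{2n\langle\theta,\theta'\rangle}\ge e$, and to find $\nu$ with
$$\Psi(N\Sigma_\nu)\ge4\,(\mathrm{KL}(\nu\|\pi)+1).\tag{3}$$

**Step 2: the system of $J$ replicas.**

For independent $\theta_1,\dots,\theta_J\sim\pi$, define
$$Z_J(t):=\mathbb E\exp\Big(t\sum_{a<b}\langle\theta_a,\theta_b\rangle\Big),\qquad f(t):=\binom J2^{-1}\ln Z_J(t).$$
Let $\gamma$ be the standard Gaussian measure on $\mathbb R^D$. Then $Z_J(t)=\int L_t^J\,d\gamma$, where
$$L_t(y):=\mathbb E_\pi e^{\sqrt t\langle\theta,y\rangle-t\|\theta\|^2/2}.$$
In particular, $Z_J\ge Z_2^{J/2}$.

Put $t_0:=2nJ$. By Jensen's inequality, $\ln Z_2(t_0)\ge J$, so $f(t_0)\ge1$. The function $f$ is convex with $f(0)=0$, so $f'(t_0)\ge1/t_0$. Also $f'\le1$.

Let $t$ maximise $\ln f'(u)-(u/t_0)\ln t_0$ over $u\ge t_0$. The bounds on $f'$ force $t\le2t_0$. With $\kappa:=2\ln t_0\le C\ell$, we obtain
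$$Q:=tf'(t)\ge1,\qquad f'(t+st)\le e^{\kappa s}f'(t)\quad\text{for all }s\ge0.\tag{4}$$

From now on we write $x=\sqrt t\,\theta$ and $\phi:=\ln L_t$. The posterior at $y$ is
$$\pi_y(dx)\propto e^{\langle x,y\rangle-\|x\|^2/2}\pi(dx).$$
Its mean is $m:=\nabla\phi$, its covariance is $H:=\nabla^2\phi\succeq0$, and its third central moment is $\nabla^3\phi$.

Give $(x_1,\dots,x_J,y)$ the law
$$Z_J(t)^{-1}\prod_{a=1}^Je^{\langle x_a,y\rangle-\|x_a\|^2/2}\,\pi(dx_a)\ \gamma(dy).$$
We write $\mathbf x:=(x_1,\dots,x_J)$ and $\mathcal E:=\sum_{a<b}\langle x_a,x_b\rangle$. This law has three properties.

- Given $y$, the $x_a$ are independent with law $\pi_y$.
- Given $\mathbf x$, we have $y=\sum_ax_a+G$ with $G\sim\gamma$.
- The law of $\mathbf x$ has density $e^{\mathcal E}/Z_J(t)$ with respect to $\pi^{\otimes J}$.

The Hoeffding decomposition gives $\mathrm{var}(\mathcal E\mid y)\ge\binom J2\|H(y)\|_F^2$. Together with (4), this shows that
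$$\mathbb E\|m(y)\|^2=Q,\qquad\mathbb E\|H(y)\|_F^2\le t^2f''(t)\le\kappa Q.\tag{5}$$

Define
$$\Lambda_y(s):=\binom J2^{-1}\ln\mathbb E[e^{s\mathcal E}\mid y]-s\|m(y)\|^2,\qquad V(y):=1+\|m(y)\|^2+2\sup_{0<s\le1/\kappa}\frac{\Lambda_y(s)}{s^2}.$$
The function $\Lambda_y$ is convex, with $\Lambda_y(0)=\Lambda_y'(0)=0$. For $s\le1/\kappa$, Jensen's inequality and (4) give
$$\mathbb E\Lambda_y(s)\le f(t+st)-f(t)-sQ\le\kappa Qs^2 .$$

Since $|\mathcal E|\le J^2t/2$, the second derivative $\Lambda_y''$ varies by at most a constant factor on $[0,1/(J^2t)]$. The supremum in $V$ is therefore within a constant factor of a maximum over $O(\ell)$ dyadic values of $s$. We conclude that
$$\|H(y)\|_F^2\le V(y)\le n^C,\qquad\mathbb EV(y)\lessapprox Q.\tag{6}$$

**Step 3: the structure of a posterior.**

In this step $y$ is fixed, $x\sim\pi_y$, and we omit the argument $y$.

**Lemma 9.** *For each $s\in(0,1/\kappa]$, there is a finitely valued random variable $W$, jointly distributed with $x$, with the following properties. Put $U:=\mathbb E[x\mid W]-m$ and $\xi:=x-\mathbb E[x\mid W]$.*

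1. *Given $W$, the vector $\xi$ is $4/(Js)$-subgaussian.*
2. *$\mathbb E\|U\|^2\le2sV$.*
3. *If $s=1/\kappa$, then $H_W:=\mathrm{cov}(x\mid W)$ satisfies $\mathbb E\|H_W\|_F^2\lessapprox JV$.*

*Proof.* Put $\varepsilon:=4/(Js)$, and write $m_\nu$ for the mean of a measure $\nu$. Applying (F1) to $s\mathcal E$ with the measure $\nu^{\otimes J}$ gives
$$\|m_\nu\|^2-\|m\|^2\le\varepsilon\,\mathrm{KL}(\nu\|\pi_y)+sV .$$
Average this over the conditional laws of $x$ given any $W$. With $I$ denoting mutual information, we get
$$\mathbb E\|U\|^2\le\varepsilon I(x;W)+sV.\tag{7}$$

Choose $W$ to maximise $\mathbb E\|U\|^2-2\varepsilon I(x;W)$. This is an optimisation over representations of $\pi_y$ as a mixture of points of a finite-dimensional simplex. A finitely valued maximiser exists, by compactness and Carathéodory's theorem. The maximum is nonnegative, so (7) gives $\varepsilon I(x;W)\le sV$. Property 2 follows.

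Let $\nu$ be one of the conditional laws, and let $\nu'\ll\nu$. For small $z>0$, split $\nu$ as $z\nu'+(1-z)\nu''$. The objective changes by a positive multiple of
$$z\big(\|m_{\nu'}-m_\nu\|^2-2\varepsilon\,\mathrm{KL}(\nu'\|\nu)\big)+O(z^2).$$
By maximality, $\|m_{\nu'}-m_\nu\|^2\le2\varepsilon\,\mathrm{KL}(\nu'\|\nu)$. Property 1 now follows from (F1).

For property 3, let $L$ be the density with respect to $\gamma$ of $\sqrt s\,x+G$, where $G\sim\gamma$ is independent of $x$. Then
$$\ln\int L^2d\gamma\le\frac2J\ln\int L^Jd\gamma=(J-1)\big(s\|m\|^2+\Lambda_y(s)\big)\le JV.$$

Fix a conditional law $\nu$, and put $K:=s\,\mathrm{cov}_\nu(x)$. Property 1 gives $K\preceq I$. The function $h(z):=(z^\top Kz-\mathrm{tr}K)/8$ then satisfies $\ln\int e^{2h}d\gamma\le\|K\|_F^2/8$. By (F1) and Cauchy–Schwarz,
$$\frac{\|K\|_F^2}8\le\mathbb E_{x\sim\nu}h(\sqrt s\,x+G)\le\mathrm{KL}(\nu\|\pi_y)+\frac{JV}2+\frac{\|K\|_F^2}{16}.$$
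It remains to average over $W$, using $I(x;W)\le JV$ and $1/s\le C\ell$. ∎

For a tensor $A$ of order three, let $\|A\|_{(i)}$ be the operator norm of the matrix whose rows are indexed by the $i$-th leg and whose columns are indexed by the other two legs. If one leg of $A$ is contracted with a vector, the parameter $\sigma$ in (F2) is the larger of these norms over the two remaining legs.

**Lemma 10.** *Let $P$ be an orthogonal projection of rank at most $R$, where $R\ge1$. Then*
$$\mathrm{tr}(PH)\le\sqrt{RV}\qquad\text{and}\qquad\mathrm{tr}(PH)\lessapprox\sqrt{RV/J}+R/J.\tag{8}$$
*Suppose that two legs of $A$ lie in the range of $P$. Let $\sigma$ be the larger of $\|A\|_{(i)}$ over these two legs, and let $a:=\max_i\|A\|_{(i)}$. Then*
$$|\langle\nabla^3\phi,A\rangle|\lessapprox J^{-1/2}\sigma\sqrt{RV}+J^{1/2}aV.\tag{9}$$

*Proof.* The first bound in (8) follows from (6). For the second, Lemma 9 gives $\mathrm{tr}(PH)\le4R/(Js)+2sV$, and we take $s=\min(1/\kappa,\sqrt{R/(JV)})$.

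To prove (9), we use (F2) with $u=C\sqrt\ell$. All the vectors below have norm at most $4\sqrt t\le8n$. For large $C$, the exceptional events therefore contribute at most $a\le aV$ in total.

Apply Lemma 9 with $s=1/\kappa$, and expand $\nabla^3\phi=\mathbb E(U+\xi)^{\otimes3}$. The terms with exactly one factor $\xi$ vanish.

*The term with three factors $\xi$.* We contract the leg that is not assumed to lie in the range of $P$. By (F2),
$$|\mathbb EA(\xi,\xi,\xi)|\lessapprox J^{-1/2}\sigma\,\mathbb E\|P\xi\|^2+a\le J^{-1/2}\sigma\sqrt{RV}+a .$$

*The terms with two factors $\xi$.* Condition on $W$. Each such term is at most $a\,\mathbb E[\|U\|\,\|H_W\|_F]\lessapprox aJ^{1/2}V$.

*The term with no factor $\xi$.* Let $s_i:=2^{-i}/\kappa$ for $0\le i\le i_*$, where $i_*=O(\ell)$ is chosen so that $s_{i_*}\le1/(Jt)$. Take the decompositions $x-m=U_i+\xi_i$ given by Lemma 9 at these scales, conditionally independent given $x$, with $U_0=U$. Then $U=\sum_i\zeta_i$, where
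$$\zeta_i:=U_i-U_{i+1}=\xi_{i+1}-\xi_i\quad(i<i_*),\qquad\zeta_{i_*}:=U_{i_*}.$$
Each $\zeta_i$ satisfies $\mathbb E\|\zeta_i\|^2\le Cs_iV$ and is $C/(Js_i)$-subgaussian. For $i=i_*$, the latter holds because $U_{i_*}$ is centred and has norm at most $2\sqrt t$.

Consider a term involving $\zeta_i,\zeta_j,\zeta_l$, in any order, with $s_i\ge s_j\ge s_l$. Apply (F2) to $\zeta_i$, and Cauchy–Schwarz to the other two vectors. Off the exceptional event, the term is
$$\lessapprox a\,(Js_i)^{-1/2}\sqrt{s_js_l}\,V\le aV.$$
There are $O(\ell^3)$ such terms. ∎

**Step 4: the smoothed third derivative is small.**

Put $\eta:=1/(8\kappa)$.

**Lemma 11.** *Fix $y_0\in\mathbb R^D$, and let $y=y_0+\sqrt\eta\,g$ with $g\sim\gamma$. Put $T:=\mathbb E\nabla^3\phi(y)$ and $\bar V:=\mathbb EV(y)$. Then $\|T\|_F^2\lessapprox J^{-1/4}\bar V$.*

*Proof.* We may assume that $T\ne0$. Put $\hat T:=T/\|T\|_F$. This tensor is symmetric, so its three flattenings have the same left singular vectors. Order them by decreasing singular value. For $R=1,2,4,\dots$, let $P_R$ project onto those with indices in $[R,2R)$.

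Then $\hat T$ is the sum of $O(\ell^3)$ blocks $A=(P_{R_1}\otimes P_{R_2}\otimes P_{R_3})\hat T$. Each block satisfies
$$\|A\|_F\le1,\qquad\|A\|_{(i)}\le R_i^{-1/2}\quad(i=1,2,3).$$
Since $\|T\|_F=\langle T,\hat T\rangle$, it is enough to prove that $\langle T,A\rangle^2\lessapprox J^{-1/4}\bar V$ for every block. By symmetry, we may assume that $R_1\le R_2\le R_3$.

We use the following observation twice. Let $F$ be the matrix obtained by contracting one leg of $A$ with $g$, and suppose that $F=PF$ for a fixed projection $P$. Gaussian integration by parts gives $\sqrt\eta\,\langle T,A\rangle=\mathbb E\langle H,F\rangle$. Since $H\succeq0$, Cauchy–Schwarz yields
$$\eta\,\langle T,A\rangle^2\le\mathbb E\,\mathrm{tr}(PH)\cdot\mathbb E\langle H,F^\top F\rangle.\tag{10}$$

*Case 1: $R_1\le J^{3/2}\bar V$.* Take $F=A(\cdot,\cdot,g)$ and $P=P_{R_1}$. By (F2), $(\mathbb E\|F\|_{\mathrm{op}}^4)^{1/2}\lessapprox1/R_1$. As $F$ has rank at most $R_1$, it follows that $\mathbb E\langle H,F^\top F\rangle\lessapprox\sqrt{\bar V/R_1}$. By (8) and (10),
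$$\langle T,A\rangle^2\lessapprox\Big(\sqrt{R_1\bar V/J}+R_1/J\Big)\sqrt{\bar V/R_1}\le2J^{-1/4}\bar V .$$

*Case 2: $R_1>J^{3/2}\bar V$ and $R_3\le J^{1/2}R_2$.* Apply (9) to the second and third legs, with a projection of rank at most $2R_3$. Averaging over $g$ gives
$$|\langle T,A\rangle|\lessapprox J^{-1/2}\sqrt{R_3\bar V/R_2}+J^{1/2}\bar V/\sqrt{R_1}\le2J^{-1/4}\sqrt{\bar V}.$$

*Case 3: $R_1>J^{3/2}\bar V$ and $R_3>J^{1/2}R_2$.* Take $F=A(g,\cdot,\cdot)$ and $P=P_{R_2}$ in (10). Define
$$\mathcal K_{ili'l'}:=\sum_jA_{ijl}A_{i'jl'},\qquad A'_{ii'l}:=\sum_{l'}\mathcal K_{ili'l'}\,g_{l'} .$$
Then $(F^\top F)_{ll'}=\sum_{i,i'}\mathcal K_{ili'l'}g_ig_{i'}$. The mean $\Gamma$ of this matrix has trace at most $1$ and operator norm at most $1/R_3$. Hence $\|\Gamma\|_F\le R_3^{-1/2}$.

Integrate by parts in $g_i$ and $g_{i'}$, and then in the reverse direction in $g_{l'}$. This gives
$$\mathbb E\langle H,F^\top F-\Gamma\rangle=\eta\,\mathbb E\langle\nabla^4\phi,\mathcal K\rangle=\sqrt\eta\,\mathbb E\langle\nabla^3\phi,A'\rangle.\tag{11}$$
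The gain from this exchange is that the first two legs of $A'$ both lie in the range of $P_{R_1}$.

We now bound the three norms of $A'$. Let $F':=A(\cdot,\cdot,g)$, so that $A'_{ii'l}=\sum_jA_{ijl}F'_{i'j}$. Then
$$\|A'\|_{(2)}\le R_2^{-1/2}\|F'\|_{\mathrm{op}},\qquad\|A'\|_{(3)}\le R_3^{-1/2}\|F'\|_{\mathrm{op}},$$
and (F2) applies to $F'$ with $\sigma\le R_1^{-1/2}$.

The first flattening of $A'$ is a Gaussian matrix series in $(g_{l'})$. Its parameter $\sigma$ is the larger of the operator norms of $\mathcal K$ across the partitions $i\,|\,li'l'$ and $il'\,|\,i'l$. The first of these is at most $\|A\|_{(1)}\|A\|_{(2)}\le(R_1R_2)^{-1/2}$.

For the second, let $A_j:=(A_{ijl})_{i,l}$. For matrices $u,v$ of unit Frobenius norm,
$$\sum\mathcal K_{ili'l'}u_{il'}v_{i'l}=\sum_j\mathrm{tr}(uA_j^\top vA_j^\top)\le\Big(\sum_j\|uA_j^\top\|_F^2\Big)^{1/2}\Big(\sum_j\|vA_j^\top\|_F^2\Big)^{1/2}\le\|A\|_{(3)}^2 .$$
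This is at most $1/R_3\le(R_1R_2)^{-1/2}$. By (F2), with probability at least $1-4e^{-z^2}$,
$$\max_i\|A'\|_{(i)}\le C(R_1R_2)^{-1/2}\big(\sqrt\ell+z\big).$$

The bound (9) holds for each value of $y$, so it applies to the random tensor $A'$. Since $1\le V\le n^C$ and $R_1\le D$, the range $z>C\sqrt\ell$ contributes a negligible amount to the expectation. Therefore
$$|\mathbb E\langle\nabla^3\phi,A'\rangle|\lessapprox\frac{J^{-1/2}\sqrt{R_1\bar V}+J^{1/2}\bar V}{\sqrt{R_1R_2}}\le2J^{-1/4}\sqrt{\bar V/R_2}.$$
Combining this with (8), (10) and (11), we obtain
$$\langle T,A\rangle^2\lessapprox\sqrt{R_2\bar V}\,\Big(\sqrt{\bar V/R_3}+J^{-1/4}\sqrt{\bar V/R_2}\Big)\le2J^{-1/4}\bar V .\qquad∎$$

**Step 5: the posterior mean is nearly affine given the replicas.**

We return to the joint law of Step 2. Given $\mathbf x$, expand $m(\sum_ax_a+G)$ in Hermite polynomials of $G$. Let $b_j$ be the squared $L^2$ norm of the part of degree $j$, averaged over $\mathbf x$. By (5),
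$$\sum_jb_j=Q,\qquad\sum_jjb_j\le\kappa Q .$$
Hence $\sum_{j>4\kappa}b_j\le Q/4$.

Write $G=\sqrt{1-\eta}\,G'+\sqrt\eta\,g$, with $G'$ and $g$ independent standard Gaussian vectors. Put $T:=\mathbb E[\nabla^3\phi(y)\mid\mathbf x,G']$. Since $(1-\eta)^{4\kappa}\ge1/2$, Lemma 11 and (6) give
$$\sum_{2\le j\le4\kappa}b_j\le\sum_{j\ge2}j(j-1)(1-\eta)^{j-2}b_j=\mathbb E\|T\|_F^2\lessapprox J^{-1/4}Q .$$

We now fix $J:=\lceil\ell^{C}\rceil$, with $C$ so large that this last bound is at most $Q/4$. For large $n$, we do have $4\le J\le n$. Put $\bar m:=\mathbb E[m(y)\mid\mathbf x]$ and $\bar H:=\mathbb E[H(y)\mid\mathbf x]$. These are the Hermite coefficients of degrees zero and one, so
$$\mathbb E\big[\|\bar m\|^2+\|\bar H\|_F^2\big]=b_0+b_1\ge Q/2.\tag{12}$$

**Step 6: the choice of $\nu$.**

Draw one more point $x_0\sim\pi_y$, independently of $\mathbf x$ given $y$. Let $\nu_{\mathbf x}$ be the conditional law of $x_0/\sqrt t$ given $\mathbf x$. Bessel's inequality, applied to $\langle v,m(y)\rangle$ for each vector $v$, gives
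$$t\,\Sigma_{\nu_{\mathbf x}}=\mathbb E[H+mm^\top\mid\mathbf x]\succeq\bar H+\bar H^2+\bar m\bar m^\top .$$

The function $\Psi$ is monotone for the order $\preceq$. For $\lambda\ge1$, we have
$$\Psi\big(\lambda(\bar H+\bar H^2)\big)\ge\lambda\|\bar H\|_F^2,\qquad\Psi(\lambda\bar m\bar m^\top)\ge\lambda\|\bar m\|^2-1 .$$
Averaging these two lower bounds and using (12), we get
$$\mathbb E\,\Psi(\lambda t\,\Sigma_{\nu_{\mathbf x}})\ge\lambda Q/4-1.\tag{13}$$

It remains to bound the cost. We compare the law of $(x_0,\dots,x_J,y)$ with a reference law. Under the reference law, the $x_a$ are independent draws from $\pi$, and $y\sim\mathcal N(\sum_{a=0}^Jx_a,I)$. The logarithm of the density ratio is
$$\sum_{0\le a<b\le J}\langle x_a,x_b\rangle-\ln Z_J(t)-\phi(y).$$

We have $\ln Z_J(t)\ge0$. Moreover, $J\,\mathbb E\phi(y)-\ln Z_J(t)$ is the relative entropy of the law of $y$ with respect to $\gamma$, so $\mathbb E\phi(y)\ge0$. The relative entropy between the two joint laws is thus at most $\binom{J+1}2Q\le J^2Q$. By data processing and the chain rule,
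$$\mathbb E\,\mathrm{KL}(\nu_{\mathbf x}\|\pi)\le J^2Q.\tag{14}$$

Take $\lambda:=36J^2$. Since $Q\ge1$, inequalities (13) and (14) show that some $\nu_{\mathbf x}$ satisfies (3) for every $N\ge\lambda t$. Finally, $\lambda t\le144J^3n\le n(\ln n)^C$. ∎

### A.4 Proof of Theorem 4

In this proof, $N$ denotes the value given by Theorem 3. Let $\mathscr K$ be the set of operators $0\preceq K\preceq I$ such that $\|K\|_F^2\le N$ and $\langle g,Kg\rangle\le N\sup_{\theta\in\Theta}\langle g,\theta\rangle^2$ for all $g$. This set is weakly compact in the space of Hilbert–Schmidt operators. Define
$$s_K(\theta):=4N\langle\theta,K\theta\rangle-\|K\|_F^2 .$$

**A fractional cover.** Given a finitely supported prior $\pi$ on $\Theta$, take $\nu$ from Theorem 3. Define $K:=\min(N\Sigma_\nu,1)$ by spectral calculus. Then $K\preceq N\Sigma_\nu$, so $K\in\mathscr K$. Also,
$$N\,\mathbb E_\nu\langle\theta,K\theta\rangle=\Psi(N\Sigma_\nu)\ge\|K\|_F^2 .$$
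By (F1), $\ln\mathbb E_\pi e^{s_K(\theta)}\ge3\Psi(N\Sigma_\nu)-\mathrm{KL}(\nu\|\pi)\ge3$.

Let $\Theta_0\subseteq\Theta$ be finite. Since $e^3>10$, the minimax theorem gives a finitely supported probability measure $\varrho$ on $\mathscr K$ such that $\mathbb E_{K\sim\varrho}\,e^{s_K(\theta)}\ge10$ for all $\theta\in\Theta_0$.

For each $\theta\in\Theta_0$, there is then an integer $x\in[2,4N]$ with
$$\varrho\{K:s_K(\theta)\ge x\}\ge e^{-2x}.\tag{15}$$
Otherwise, the expectation would be at most $e^2+\sum_{x\ge2}e^{1-x}<10$.

**Sampling the list.** Draw $K_1,K_2,\dots$ independently from $\varrho$. Put $r_x:=\lceil64N^3e^{6x}\rceil$ and $\chi_x(z):=\min\{1,(z-x+1)_+\}$. Symmetrisation and the contraction principle (Ledoux and Talagrand, 1991, Chapter 4) give
$$\mathbb E\sup_{\|\theta\|\le1}\Big\{\mathbb E_\varrho\,\chi_x(s_K(\theta))-\frac1{r_x}\sum_{j\le r_x}\chi_x(s_{K_j}(\theta))\Big\}\le\frac{8N}{r_x}\,\mathbb E\Big\|\sum_{j\le r_x}\epsilon_jK_j\Big\|_F\le e^{-3x}.$$
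The supremum is nonnegative, as is seen by taking $\theta=0$. By Markov's inequality and a union bound, some realisation makes it smaller than $e^{-2x}$ for every $x\ge2$.

Fix such a realisation. For $\theta$ and $x$ as in (15), some $j\le r_x$ then has $s_{K_j}(\theta)>x-1\ge x/2$. It follows that
$$\ln(ej)\le6x+3\ln N+6\le(18+3\ln N)\,s_{K_j}(\theta).$$
Thus (2) holds on $\Theta_0$, with $4N(18+3\ln N)\le n(\ln n)^{C_0}$ in place of $N$.

**Compactness.** The length $r:=r_{\lfloor4N\rfloor}$ of the list does not depend on $\Theta_0$. For each $\theta$, the lists in $\mathscr K^r$ that satisfy (2) for some $j$ form a weakly closed set. We have shown that these sets have the finite intersection property. Hence one list covers all of $\Theta$. ∎

### A.5 Proofs of Theorem 5 and Corollaries 6 and 7

**Theorem 5.** The first inequality follows from Proposition 1 and Theorem 2.

For the second, suppose that a test succeeds with $n$ observations. It then distinguishes $p=q=1$ from every pair $(1+\psi,1)$ with $\psi\in\mathcal D$. Bound the total variation distance by the $\chi^2$-divergence, as in Ingster (1987). For every finitely supported prior on $\mathcal D$, this gives
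$$1+4(1-\alpha-\beta)^2\le\mathbb E(1+\langle\psi,\psi'\rangle)^n\le\mathbb Ee^{n\langle\psi,\psi'\rangle}.$$
By Jensen's inequality, the hypothesis of Theorem 4 holds for $\mathcal D\subseteq L^2(\mu)$, with $C(\alpha,\beta)n$ in place of $n$.

It remains to realise the resulting operators as bounded kernels. Let $K=\sum_i\lambda_ie_i\otimes e_i$ be one of them, in spectral form. Since $\|\psi\|_\infty\le1$ on $\mathcal D$, we have $\langle g,Kg\rangle\le N\|g\|_1^2$ for all $g$. By duality, $\|\sum_ia_i\sqrt{\lambda_i}e_i\|_\infty\le\sqrt N\|a\|$ for every finitely supported sequence $a$.

Letting $a$ range over rational sequences shows that $\Phi(x):=(\sqrt{\lambda_i}e_i(x))_i$ satisfies $\|\Phi(x)\|^2\le N$ almost everywhere. We set $\Phi=0$ on the exceptional set. The kernels obtained in this way form an $N$-cover. ∎

**Corollary 6.** Let $\mathcal D$ be the set of $\psi\in\mathcal C$ with $\int\psi\,d\mu=0$, $\|\psi\|_\infty\le1$ and $\|\psi\|_2>\rho$. Since $\rho>\underline\rho_n(\mathcal C)$, we have $n^*(\mathcal D)\le n$.

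If $p,q\le M$, $p-q\in\mathcal C$ and $\|p-q\|_2>M\rho$, then $(p-q)/M\in\mathcal D$. If $\mathcal D$ is empty, there is nothing to prove. Otherwise, we apply Theorems 5 and 2. Only the homogeneity of the norm was used. ∎

**Corollary 7.** In the Gaussian model, the likelihood ratio of a mixture has second moment exactly $\mathbb Ee^{n\langle\theta,\theta'\rangle}$. The second inequality follows from Theorem 4, as above.

For the first, let $Y$ be the observation. Write $K_j=\sum_i\lambda_ie_i\otimes e_i$ in spectral form, and put $S_j:=\sum_i\lambda_i(\langle Y,e_i\rangle^2-1)$. With $x_j:=\ln(1/(\alpha w_j))$, reject if
$$S_j>2\|K_j\|_F\sqrt{x_j}+2x_j\qquad\text{for some }j.$$
This test has level $\alpha$, by Laurent and Massart (2000, Lemma 1) and a union bound.

Under $\theta$, the statistic $S_j$ has mean $n\langle\theta,K_j\theta\rangle$ and variance at most $2\|K_j\|_F^2+4n\langle\theta,K_j\theta\rangle$. For the index given by (2), Chebyshev's inequality yields power $1-\beta$ once $n\ge C(\alpha,\beta)N$. ∎

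### A.6 Proof of Proposition 8

Split $[0,1]$ into $d$ equal cells, and put $h:=d\lceil\ln d\rceil^2$. On each cell $b$, take $h$ distinct Rademacher functions $\chi_{b,1},\dots,\chi_{b,h}$, extended by zero outside the cell. Let
$$\mathcal D_d:=\Big\{\sum_{b=1}^d\sigma_b\chi_{b,i_b}:\ \sigma_b\in\{-1,1\},\ 1\le i_b\le h\Big\}.$$
The functions $e_{b,i}:=\sqrt d\,\chi_{b,i}$ are orthonormal. In this system, an element of $\mathcal D_d$ has coefficient vector $x/\sqrt d$, where $x\in\mathbb R^{dh}$ has exactly one nonzero entry in each cell, equal to $\pm1$.

**Upper bound on $n^*$.** Let $l$ be the smallest even integer with $2^l\ge\ln^3d$. Form $l$ groups of $\lceil8Md\rceil$ pairs of observations. In group $a$, let $\hat x^{a}$ be the average of the vectors $\sqrt d\,(e_{b,i}(X)-e_{b,i}(Y))_{b,i}$. Put
$$S:=\sum_{b,i}\prod_{a=1}^l\hat x^a_{b,i}.$$

Let $\hat v$ be the variance of $S$ under uniformly random swaps within pairs, conditionally on the data. The corresponding conditional mean is zero. By Chebyshev's inequality, rejecting when $S>\sqrt{\hat v/\alpha}$ gives level $\alpha$.

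Under an alternative, $\hat x^a$ has mean $x$ and covariance $\Gamma\preceq I/2$. The $j$-th entrywise power of $\Gamma$ has operator norm at most $2^{-j}$. Hence $\mathbb ES=d$, and the binomial expansion gives
$$\mathrm{var}(S)=\sum_{u,v}\big[(x_ux_v+\Gamma_{uv})^l-(x_ux_v)^l\big]\le d\,2^l+dh\,2^{-l}=o(d^2).$$
After random swaps, $\hat x^a$ is centred with covariance at most $I/2$. In the same way, $\mathbb E\hat v\le dh2^{-l}=o(d^2)$. The power therefore tends to one, uniformly over the alternatives.

**Lower bound on $N$.** Let $x$ correspond to a uniform element of $\mathcal D_d$. For $v\in\mathbb R^h$,
$$\frac1h\sum_i\cosh v_i\le1+\frac{\cosh\|v\|-1}h\le e^{2\|v\|^2/\ln h}.$$
The last inequality is checked separately for $\|v\|\le\frac12\ln h$ and for $\|v\|>\frac12\ln h$. Since the cells are independent, $x$ is $(4/\ln h)$-subgaussian.

Let $0\preceq K\preceq I$ be a matrix, and let $\lambda:=c\ln d$ with $c$ small. Split $x^\top Kx=S_0+S_1$ into its diagonal and off-diagonal parts. The part $S_1$ involves only pairs of distinct cells.

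Let $x'$ be an independent copy of $x$. We apply decoupling (Vershynin, 2018, Section 6.1), and then subgaussianity twice, the second time after a Gaussian linearisation. This gives
$$\mathbb Ee^{\lambda S_1}\le\mathbb Ee^{4\lambda x^\top Kx'}\le\mathbb Ee^{32\lambda^2\|Kx'\|^2/\ln h}\le\mathbb Ee^{128\lambda^2\|KG\|^2/\ln^2h}\le e^{\|K\|_F^2}.$$

For the diagonal part, we use $e^{\lambda z}-1\le\lambda z+e^\lambda z^2$ on $[0,1]$ and $\mathrm{tr}K\le\sqrt{dh}\,\|K\|_F$. We obtain
$$\mathbb Ee^{\lambda S_0}\le\exp\Big(\lambda\sqrt{d/h}\,\|K\|_F+\frac{e^\lambda}h\|K\|_F^2\Big)\le e^{1+\|K\|_F^2}.$$
By Cauchy–Schwarz, $\mathbb Ee^{\lambda x^\top Kx/2}\le e^{1+\|K\|_F^2}$.

Now suppose that $N\le\lambda d/6$. Apply the last bound to the compression of the $j$-th operator of a list to the span of the $e_{b,i}$. By Markov's inequality, (1) holds at index $j$ with probability at most $e\,(ej)^{-3}$. These probabilities sum to less than one, so no $N$-cover exists. ∎

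## References

- *Adaptive minimax detection of heterogeneous Gaussian blocks.* arXiv:2612.47594.
- M. Albert, B. Laurent, A. Marrel and A. Meynaoui. Adaptive test of independence based on HSIC measures. *Annals of Statistics*, 2022.
- O. Alrabiah, V. Guruswami, P. Kothari and P. Manohar. A near-cubic lower bound for 3-query locally decodable codes from semirandom CSP refutation. *STOC*, 2023.
- T. Austin. Measure concentration and the weak Pinsker property. *Publications Mathématiques de l'IHÉS*, 2018.
- Y. Baraud. Non-asymptotic minimax rates of testing in signal detection. *Bernoulli*, 2002.
- L. Birgé. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 1983.
- O. Collier, L. Comminges and A. Tsybakov. Minimax estimation of linear and quadratic functionals on sparsity classes. *Annals of Statistics*, 2017.
- R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis*, 2013.
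- R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probability Theory and Related Fields*, 2020.
- M. Fromont, B. Laurent and P. Reynaud-Bouret. The two-sample problem for Poisson processes: adaptive tests with a nonasymptotic wild bootstrap approach. *Annals of Statistics*, 2013.
- A. Gretton, K. Borgwardt, M. Rasch, B. Schölkopf and A. Smola. A kernel two-sample test. *JMLR*, 2012.
- O. Hagrass and B. Sriperumbudur. Regularization vs. convolution in kernel-based hypothesis testing. arXiv:2611.06778, 2026.
- O. Hagrass, B. Sriperumbudur and B. Li. Spectral regularized kernel two-sample tests. *Annals of Statistics*, 2024.
- Y. Ingster. Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics. *Theory of Probability and its Applications*, 1987.
- Z. Jia and Y. Polyanskiy. Testing and estimation in orthosymmetric Gaussian sequence model. arXiv:2507.16734, 2025.
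- B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 2000.
- M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- Y. Li and M. Neykov. Robust signal detection with quadratically convex orthosymmetric constraints. arXiv:2308.13036, 2023 (revised version).
- M. Rudelson. Random vectors in the isotropic position. *Journal of Functional Analysis*, 1999.
- A. Schrab, I. Kim, M. Albert, B. Laurent, B. Guedj and A. Gretton. MMD aggregated two-sample test. *JMLR*, 2023.
- V. Spokoiny. Adaptive hypothesis testing using wavelets. *Annals of Statistics*, 1996.
- J. Tropp. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 2015.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- Y. Wei, M. Wainwright and A. Guntuboyina. The geometry of hypothesis testing over convex cones. *Annals of Statistics*, 2019.
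- P. Westfall and S. Young. *Resampling-Based Multiple Testing*. Wiley, 1993.
- Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 1999.
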